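# The Two Obstructions to Minimal Explanations of ω-Regular Effects in Finite-State Reactive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over finitely many features, minimal sufficient reasons and minimal contrastive explanations determine each other by hitting-set duality. On infinite traces they may not exist, and duality may fail. We identify the cause. A *context* freezes some input events and releases others, and it is *proper* if the remaining events decide whether the effect is guaranteed. For finite-state systems, ω-regular effects and arbitrary traces, we prove that four conditions are equivalent: every proper context has a minimal sufficient reason; every proper context has a minimal contrastive explanation; duality holds in every proper context; and no context behaves like "infinitely often" or like "eventually always". The first three remain equivalent for non-regular instances of bounded memory, but not when the memory may grow, however slowly. For a fixed ω-regular effect, the conditions are decidable in polynomial space, on one lasso or on all traces at once. The problem is PSPACE-complete for the effect $\Diamond\Box\neg o$, and EXPSPACE-complete when an LTL effect is part of the input. In contrast, deciding only whether every contrastive explanation of a given lasso lies above a minimal one is EXPSPACE-complete already for $\Diamond\Box\neg o$.

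## 1 Introduction

A sufficient reason is a part of the input that guarantees an observed outcome. A contrastive explanation is a change of the input that avoids it. Over finitely many features, the minimal objects of each kind are exactly the minimal hitting sets of the other kind [13, 17]. Much of formal explainability rests on this duality.

Frenkel and Rutman Moshe [11] carried both notions over to reactive systems, where the features are the input events of an infinite trace. They observed that a minimal sufficient reason need not exist: if the effect needs infinitely many requests, any single request can be dropped. They proved that every minimal contrastive explanation meets every minimal sufficient reason, and argued that full duality is lost because the system enters as a second component next to the effect. Work on temporal causality meets the mirror problem. Closest counterfactual traces need not exist, which is a failure of Lewis's *limit assumption* [8, 9, 14].

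These examples leave open how many ways there are for minimality to fail, whether the failures for reasons and for explanations are related, and when duality holds. We answer these questions for explanations in a *context*. A context freezes some events, which a counterfactual may not change, and releases others, which it may change at no cost. It is proper if the remaining events decide whether the effect is guaranteed. Contexts express the usual constraints on an explanation, namely that it must assume some events and must not mention others.

***Contributions.*** Unless stated otherwise, systems are finite-state, effects are ω-regular, and traces are arbitrary.

- *There are only two obstructions.* A proper context that lacks a minimal sufficient reason, or lacks a minimal contrastive explanation, contains a context whose sufficient reasons are exactly the infinite sets or exactly the cofinite sets. Excluding the first pattern gives reasons that are minimal up to finitely many events. Excluding the second does the same for explanations (Theorems 1 and 2).
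- *Duality.* Minimal reasons exist in all proper contexts iff minimal explanations do, iff duality holds in all proper contexts, iff neither pattern occurs (Theorem 3).
- *The role of memory.* The equivalence between reasons, explanations and duality extends to all instances of bounded memory, such as mean-payoff effects in finite-state systems. It fails for infinite-state systems whose memory grows arbitrarily slowly (Theorems 4 and 5).
- *Complexity.* For a fixed effect, the conditions are decidable in PSPACE, for a lasso or for all traces. This is tight for $\Diamond\Box\neg o$, and the problem is EXPSPACE-complete for LTL effects given as input (Theorem 6). For $\Diamond\Box\neg o$, the limit assumption on one lasso, without contexts, is EXPSPACE-complete (Theorem 7). It is therefore provably easier to check it in all contexts than in one.

## 2 Preliminaries

**Transition Systems and Effects.** As in [11], a system $T$ is an input-deterministic Mealy machine over finite sets $IP$ and $OP$ of input and output propositions. Every input sequence in $(2^{IP})^\omega$ induces exactly one trace. An *effect* $\varphi$ is a trace property, given for instance by an LTL formula or a nondeterministic Büchi automaton (NBA). A *lasso* is an ultimately periodic trace. Topological terms refer to the Cantor topology. Outside Section 7, $T$ is finite and $\varphi$ is ω-regular.

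The set of *events* is $E=\mathbb N\times IP$, and $E_{s,t}$ is the set of events at times in $[s,t)$. For traces $\pi,\tau$, let $\Delta(\pi,\tau)\subseteq E$ be the set of events on which they differ.

**Explanations.** Fix a trace $\pi\models\varphi$ of $T$. We use the definitions of [11].

- A set $R\subseteq E$ is a *sufficient reason* (SR) if every trace $\tau$ of $T$ with $\Delta(\pi,\tau)\cap R=\emptyset$ satisfies $\varphi$. An *MSR* is an inclusion-minimal SR.
- A *contrastive explanation* (CE) is a trace $\tau$ of $T$ that violates $\varphi$. It is an *MCE* if $\Delta(\pi,\tau)$ is inclusion-minimal among CEs.

A CE $\tau$ *lies above* $\tau'$ if $\Delta(\pi,\tau')\subseteq\Delta(\pi,\tau)$. Both notions are determined by
$$\mathcal C=\{X\subseteq E \mid \Delta(\pi,\tau)\subseteq X\text{ for some CE }\tau\}.$$
Indeed, $R$ is an SR iff $E\setminus R\notin\mathcal C$, and the map $\tau\mapsto\Delta(\pi,\tau)$ identifies the MCEs with the minimal members of $\mathcal C$.

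## 3 Running Example

**The two patterns.** Let a one-state system copy its input $r$ to its output $g$, and let $\pi=\{r,g\}^\omega$. For the effect $\Box\Diamond g$, the SRs are the infinite sets of events. For $\Diamond\Box g$, they are the cofinite sets. In both cases there is no MSR and no MCE.

**A hidden pattern.** Consider an arbiter with three users, indexed modulo 3. It stores a request $r_i$ and issues the grant $g_i$ at the first later step in which user $i+1$ does not request. Let $\varphi=\bigwedge_i\Box(r_i\to\bigcirc\Diamond g_i)$, and let $\pi$ be the idle trace. A trace violates $\varphi$ iff its requests include one of the sets
$$A_{i,n}=\{\langle n,r_i\rangle\}\cup\{\langle t,r_{i+1}\rangle\mid t>n\}.$$
These sets are pairwise incomparable, so every CE lies above an MCE.

Nevertheless, there is no MSR. Let $F$ be the complement of an SR, so that $F$ contains no $A_{i,n}$. Call user $i$ *busy* if $F$ contains all but finitely many $r_i$-events. Users $i$ and $i+1$ cannot both be busy, so at most one user is busy. Pick $i$ such that neither $i$ nor $i+1$ is busy, and add a missing $r_i$-event to $F$. The result still contains no $A_{j,n}$, so the SR was not minimal.

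Now freeze all $r_2$-events and release all $r_0$-events. A set of $r_1$-events then guarantees $\varphi$ iff it is infinite. So the first pattern was present all along. We show that one of the two patterns is present whenever minimality fails.

## 4 Definitions

**Definition 1 (Contexts).** A *context* is a pair $(C,D)$ with $C\subseteq D\subseteq E$. The events in $C$ are *released*, those outside $D$ are *frozen*, and those in $I=D\setminus C$ are the *candidates*.

- A set $X\subseteq I$ is *contrastive* if $C\cup X\in\mathcal C$.
- A set $R\subseteq I$ is *sufficient* if $D\setminus R\notin\mathcal C$.
- The MCEs and MSRs *of the context* are its minimal contrastive sets and its minimal sufficient sets.
- The context is *proper* if $C\notin\mathcal C$ and $D\in\mathcal C$.
- A context $(C',D')$ is a *subcontext* if $C\subseteq C'\subseteq D'\subseteq D$.

The context $(\emptyset,E)$ gives the notions of Section 2. It is proper whenever a CE exists.

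For an infinite set $J$, let $\mathrm{Inf}(J)$ and $\mathrm{Cof}(J)$ consist of its infinite and its cofinite subsets, respectively.

**Definition 2 (Obstructions).** A context with an infinite set $I$ of candidates is

- a *$\Box\Diamond$-context* if its sufficient sets are $\mathrm{Inf}(I)$, or equivalently its contrastive sets are $\mathrm{Cof}(I)$;
- a *$\Diamond\Box$-context* if its sufficient sets are $\mathrm{Cof}(I)$, or equivalently its contrastive sets are $\mathrm{Inf}(I)$.

Both kinds are called *obstructions*.

The next definition lets us treat reasons and explanations together.

**Definition 3 (Families).** A *family* on $I\subseteq E$ is an upward closed set $\mathcal U\subseteq 2^I$.

- Its *dual* is $\mathcal U^*=\{R\subseteq I\mid I\setminus R\notin\mathcal U\}$.
- Its *minors* are the families $\mathcal U[A,B]=\{X\subseteq B\setminus A\mid A\cup X\in\mathcal U\}$ for $A\subseteq B\subseteq I$.
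- It is *proper* if $\emptyset\notin\mathcal U$ and $I\in\mathcal U$.
- An event $x$ is *pivotal* if $X\notin\mathcal U$ and $X\cup\{x\}\in\mathcal U$ for some $X$.
- A member $X$ is *almost minimal* if $X\setminus Y\notin\mathcal U$ for every infinite $Y\subseteq X$.

**Observation 1.** The contrastive sets of $(C,D)$ form the family $\mathcal C[C,D]$, and the sufficient sets form its dual. The two families have the same pivotal events. Since $\mathcal U[A,B]^*=\mathcal U^*[I\setminus B,I\setminus A]$, their minors are exactly the contrastive and the sufficient families of the subcontexts of $(C,D)$.

**Problem Definition.** Given $\langle\varphi,T,\pi\rangle$, we study the following conditions.

- **(a)** Every proper context has an MSR.
- **(b)** Every proper context has an MCE.
- **(c)** In every proper context, the MSRs are exactly the minimal hitting sets of the MCEs, and vice versa.
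- **(d)** Every proper context has a pivotal event.
- **(e)** No context is an obstruction.

## 5 Almost Minimal Reasons and Explanations

A $\Box\Diamond$-context has no almost minimal sufficient set, and a $\Diamond\Box$-context has no almost minimal contrastive set. We show that nothing else can prevent such sets from existing.

**Theorem 1.** *Let $T$ be finite, $\varphi$ be ω-regular, and $\pi$ be any trace satisfying $\varphi$. Let $(C,D)$ be a proper context.*

1. *If no subcontext is a $\Box\Diamond$-context, then $(C,D)$ has an almost minimal sufficient set.*
2. *If no subcontext is a $\Diamond\Box$-context, then $(C,D)$ has an almost minimal contrastive set.*

### 5.1 Algebraic Encoding

We use the standard recognition of ω-regular languages by finite ordered semigroups [3, 16].

**Definition 4.** A family $\mathcal U$ on $I$ is *recognizable* if there is a finite semigroup, with a partial order compatible with the product, and there are elements $M_{s,t}(X)$ for $s<t$ and $X\subseteq I$, depending only on $X\cap E_{s,t}$, such that:

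- **(R1)** $M_{r,t}(X)=M_{r,s}(X)\,M_{s,t}(X)$ for $r<s<t$.
- **(R2)** If $X\subseteq Y$, then $M_{s,t}(X)\le M_{s,t}(Y)$.
- **(R3)** If $0=t_0<t_1<\cdots$ and $M_{t_j,t_{j+1}}(X)=M_{t_j,t_{j+1}}(Y)$ for all $j$, then $X\in\mathcal U$ iff $Y\in\mathcal U$.

We call $M_{s,t}(X)$ the *value* of $X$ on $[s,t)$.

**Lemma 1.** *The family $\mathcal C$ is recognizable. Minors and duals of recognizable families are recognizable.*

*Proof.* Let $\mathcal A$ be an NBA for the input sequences whose traces violate $\varphi$. Consider the paths of $\mathcal A$ from state $p$ to state $q$ that read inputs for the steps in $[s,t)$ differing from $\pi$ only in $X$. Let $M_{s,t}(X)(p,q)$ be $0$ if there is no such path, $2$ if some such path enters an accepting state, and $1$ otherwise.

Order these matrices entrywise. Multiply them by $(ab)(p,q)=\max_r a(p,r)\otimes b(r,q)$, where $x\otimes y$ is $0$ if $x=0$ or $y=0$, and is $\max(x,y)$ otherwise. Then (R1) and (R2) hold.

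Call a sequence $m_0,m_1,\dots$ of matrices *accepting* if there are states $q_0,q_1,\dots$, with $q_0$ initial, such that all entries $m_j(q_j,q_{j+1})$ are positive and infinitely many equal $2$. Acceptance is unchanged when consecutive factors are grouped and multiplied. For any $0=t_0<t_1<\cdots$, we have $X\in\mathcal C$ iff the sequence of values of $X$ is accepting. This gives (R3).

For a minor $\mathcal U[A,B]$, use $M_{s,t}(A\cup X)$. For the dual, use $M_{s,t}(I\setminus X)$ and reverse the order. ∎

A *factorization* of $X$ is an infinite set $S$ of positive times such that $M_{s,s'}(X)$ is the same element $e$ for all $s<s'$ in $S$. We call $e$ its value, and note that $ee=e$. By Ramsey's theorem, every infinite set of times contains a factorization of $X$.

### 5.2 Finding an Almost Minimal Member

To prove Theorem 1, we prove the following lemma.

**Lemma 2.** *A nonempty recognizable family $\mathcal U$ with no minor of the form $\mathrm{Inf}(J)$ has an almost minimal member.*

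*Proof.* Among all members of $\mathcal U$ and all their factorizations, choose $G\in\mathcal U$ and a factorization $S$ whose value $f$ is minimal. From now on, all sets of events are subsets of $G$, and all factorizations are subsets of $S$. Their values are therefore at most $f$.

Write $Z^t=Z\cup(G\cap E_{0,t})$. We use two facts.

- **(F1)** If $Z$ has a factorization with value $f$ that contains $t$, then $Z^t\in\mathcal U$. This follows from (R3), by comparing $Z^t$ with $G$.
- **(F2)** If $Z$ has a factorization with value $e<f$, then $Z^t\notin\mathcal U$ for all $t\geq 0$. Indeed, a tail of this factorization is a factorization of $Z^t$, and $f$ is minimal.

In particular, no set has factorizations of both kinds. Define
$$\mathcal K=\{Z\subseteq G\mid f\,M_{s,s'}(Z)\,f=f\text{ for all }s<s'\text{ in }S\}.$$
The product $fM_{s,s'}(Z)f$ is at most $f$ and is monotone in $Z$. It can only decrease when $[s,s')$ is enlarged to another interval with endpoints in $S$, because the new factors are at most $f$.

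We have $G\in\mathcal K$. Go through the events of $G$ in order of time, and delete each one whose deletion keeps the set in $\mathcal K$. Each condition defining $\mathcal K$ involves finitely many events, so the limit $Z$ is in $\mathcal K$. By monotonicity, $Z$ is a minimal member of $\mathcal K$.

*Step 1: $Z$ has a factorization with value $f$.*

Suppose not. Then $Z$ has a factorization with value below $f$. Among all sets $F$ with $Z\subseteq F\subseteq G$ and all their factorizations with value below $f$, choose $F$ and $t_0<t_1<\cdots$ so that the value $e$ is maximal. Since $F\in\mathcal K$, we have $fef=f$.

We claim that $efe>e$. Clearly $efe\ge eee=e$. Let $W$ agree with $G$ on the intervals $[t_{4j+1},t_{4j+3})$ and with $F$ elsewhere. Its value is $efe$ on $[t_{4j},t_{4j+4})$ and $feef=f$ on $[t_{4j+2},t_{4j+6})$. If $efe=e$, then $W$ has factorizations with values $e$ and $f$, which is impossible. This proves the claim.

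For each $j$, start from $F$ and add the events of $G\setminus F$ at times in $[t_{3j+1},t_{3j+2})$, one at a time. The value on the interval $B_j=[t_{3j},t_{3j+3})$ rises from $e$ to $efe$. Let $x_j$ be the first event that changes this value, $Y_j$ the set of events added before it, and $c_j>e$ the new value. Since $c_j$ has the form $eme$, we have $ec_j=c_je=c_j$.

Fix an element $c$ that equals $c_j$ for infinitely many $j$, and put
$$F'=F\cup\bigcup_{j:\,c_j=c}Y_j,\qquad J=\{x_j\mid c_j=c\}.$$
For $X\subseteq J$, the value of $F'\cup X$ on $B_j$ is $c$ if $x_j\in X$, and $e$ otherwise. There are two cases.

- If $X$ is finite, then $F'\cup X$ has a factorization with value $e$. By (F2), $(F'\cup X)^{t_0}\notin\mathcal U$.
- If $X$ is infinite, choose $N\ge1$ with $c^N$ idempotent. Group the intervals $B_0,B_1,\dots$ so that each group contains exactly $N$ events of $X$. This gives a factorization of $F'\cup X$ that contains $t_0$ and has value $c^N\ge ce^{N-1}=c>e$. By the choice of $e$, this value is $f$. By (F1), $(F'\cup X)^{t_0}\in\mathcal U$.

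With $A=(F')^{t_0}$, we get $\mathcal U[A,A\cup J]=\mathrm{Inf}(J)$, a contradiction.

*Step 2: a finite extension of $Z$ is almost minimal.*

Let $S'$ be a factorization of $Z$ with value $f$, and let $t=\min S'$. By (F1), $Z^t\in\mathcal U$. Suppose that some $Z'\in\mathcal U$ arises from $Z^t$ by deleting infinitely many events. Take a factorization $S''\subseteq S'$ of $Z'$. By (F2), its value is $f$.

Let $s=\min S$ and pick $b\in S''$ with $b>s$. Let $Z''$ agree with $Z$ before time $b$ and with $Z'$ from time $b$ on. Since $b\ge t$, we have $Z''\subsetneq Z$. For every $b'\in S''$ with $b'>b$,
$$f\,M_{s,b'}(Z'')\,f=f\,M_{s,b}(Z)\,f\,f=f.$$
Every interval with endpoints in $S$ lies inside such an interval $[s,b')$. Hence $Z''\in\mathcal K$, contradicting the minimality of $Z$. ∎

*Proof (of Theorem 1).* The sufficient sets and the contrastive sets of a proper context form nonempty families, which are recognizable by Lemma 1. Apply Lemma 2 to each, using Observation 1. ∎

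A *recurrence* effect is one accepted by a deterministic Büchi automaton, such as the response property of Section 3. For these effects, the limit assumption always holds up to finitely many events.

**Corollary 1.** *If $T$ is finite and $\varphi$ is a recurrence effect, then every CE lies above a CE $\tau$ such that each CE below $\tau$ differs from $\tau$ in only finitely many input events.*

*Proof.* The violating traces form a countable union of compact sets. By projection, so do the contrastive sets of any context; this is the closure argument of [4]. By the Baire category theorem, $\mathrm{Inf}(J)$ is not such a union. So there is no $\Diamond\Box$-context. Given a CE $\sigma$, Theorem 1 yields an almost minimal contrastive set $X$ of $(\emptyset,\Delta(\pi,\sigma))$. Any CE $\tau$ with $\Delta(\pi,\tau)\subseteq X$ is as required. ∎

## 6 Duality of Sufficient Reasons and Contrastive Explanations

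**Theorem 2.** *Let $T$ be finite, $\varphi$ be ω-regular, and $\pi$ be any trace satisfying $\varphi$. If a proper context has no MSR, or has no MCE, then one of its subcontexts is an obstruction.*

*Proof.* Let $\mathcal U$ be the sufficient or the contrastive family of the context, whichever has no minimal member. If $\mathcal U$ has a minor $\mathrm{Inf}(J)$, we are done. Otherwise, Lemma 2 gives an almost minimal member $X$.

No member is minimal and $\mathcal U$ is upward closed. So we can delete events $x_1,x_2,\dots$ from $X$, one after another, staying in $\mathcal U$ after each deletion. Let $J=\{x_1,x_2,\dots\}$. Deleting a finite subset of $J$ from $X$ gives a member, and deleting an infinite subset does not. Thus $\mathcal U[X\setminus J,X]=\mathrm{Cof}(J)$. ∎

**Theorem 3.** *Let $T$ be finite, $\varphi$ be ω-regular, and $\pi$ be any trace satisfying $\varphi$. Then conditions (a)–(e) are equivalent.*

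We first record the implications that need no assumption on $T$ or $\varphi$.

**Lemma 3.** *Each of (a), (b) and (c) implies (d). Together, (a) and (b) imply (c).*

*Proof.* In a proper context, MSRs and MCEs are nonempty, and each of their events is pivotal. So a proper context without pivotal events has neither. It also violates (c), since $\emptyset$ is then a minimal hitting set of the MCEs but is not sufficient.

Assume (a) and (b), and let $(C,D)$ be proper. Every contrastive set $X$ contains an MCE: take one of the proper context $(C,C\cup X)$. Every sufficient set $R$ contains an MSR: take one of the proper context $(D\setminus R,D)$. A set is sufficient iff it meets every contrastive set, hence iff it meets every MCE. Symmetrically, a set is contrastive iff it meets every MSR. This gives (c). ∎

*Proof (of Theorem 3).* An obstruction is proper and has no pivotal event, so (d) implies (e). By Theorem 2, (e) implies both (a) and (b). Lemma 3 gives the remaining implications. ∎

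*Remark 1.* The quantification over contexts cannot be dropped. In the arbiter of Section 3, the context $(\emptyset,E)$ has an MCE below every CE, but no MSR. Note also that both obstructions occur in a one-state system. It is these patterns that break duality, whether they come from the system or from the effect.

## 7 Beyond ω-Regular Effects

In this section, $T$ may be infinite and $\varphi$ may be any trace property. For a family $\mathcal U$ on $I$, the *residual* of $X$ at time $t$ is
$$\mathrm{res}_t(X)=\{Y\subseteq I\setminus E_{0,t}\mid (X\cap E_{0,t})\cup Y\in\mathcal U\}.$$
We say that $\mathcal U$ has *bounded memory* if, for some $k$, there are infinitely many times with at most $k$ distinct residuals. This property passes to minors and duals.

For example, let $T$ be finite and let $\varphi$ be prefix-independent, such as a mean-payoff condition. Then $\mathcal C$ has bounded memory, because $\mathrm{res}_t(X)$ is determined by the set of states that $T$ can reach at time $t$ when only events in $X$ may change.

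**Theorem 4.** *If $\mathcal C$ has bounded memory, then conditions (a)–(d) are equivalent.*

*Proof.* By Lemma 3, it suffices to derive (a) and (b) from (d). Let $\mathcal U$ be a proper family of bounded memory in which every proper minor has a pivotal event. We show that $\mathcal U$ has a maximal non-member, whose complement is then a minimal member of $\mathcal U^*$. Applying this to $\mathcal C[C,D]$ and to its dual gives (a) and (b).

Let $\Theta$ be an infinite set of times with at most $k$ residuals. For $t\in\Theta$, let $h_t(X)$ be the number of residuals at time $t$ that are contained in $\mathrm{res}_t(X)$. If $X\subseteq X'$, then $h_t(X)\le h_t(X')$, with equality iff the two residuals are equal.

Choose $F\notin\mathcal U$ maximizing $m=\limsup_{t\in\Theta}h_t(F)$. Let $t_0<t_1<\cdots$ be the times in $\Theta$ with $h_t(F)=m$. The choice of $F$ gives:

**(G1)** If $F\subseteq G\notin\mathcal U$, then $\mathrm{res}_{t_i}(G)=\mathrm{res}_{t_i}(F)$ for all but finitely many $i$.

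We also need to make infinitely many additions at once.

**(G2)** Let $G\notin\mathcal U$ and $s_0<s_1<\cdots$. Suppose that the sets $X_j\subseteq I\cap E_{s_j,s_{j+1}}$ satisfy $\mathrm{res}_{s_{j+1}}(G\cup X_j)=\mathrm{res}_{s_{j+1}}(G)$. Then $G'=G\cup\bigcup_jX_j$ is not in $\mathcal U$, and it has the same residual as $G$ at every $s_j$.

To see this, note that a residual at $s_{j+1}$ is determined by the residual at $s_j$ and the events in between. By induction and monotonicity, every $Z$ with $G\subseteq Z\subseteq G'$ has the same residual as $G$ at every $s_j$. Two such sets that differ in one event therefore have the same residual at some later time, and the same events from then on. So they are both members or both non-members. Thus $\mathcal U[G,G']$ has no pivotal event and cannot be proper, which means that $G'\notin\mathcal U$.

For each $i$, choose a maximal $X_i\subseteq I\cap E_{t_i,t_{i+1}}$ with $\mathrm{res}_{t_{i+1}}(F\cup X_i)=\mathrm{res}_{t_{i+1}}(F)$. By (G2), the set $G=F\cup\bigcup_iX_i$ is a non-member with the same residual as $F$ at every $t_i$. By the maximality of $X_i$, every $y\in (I\setminus G)\cap E_{t_i,t_{i+1}}$ satisfies
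$$\mathrm{res}_{t_{i+1}}(G\cup\{y\})\supsetneq\mathrm{res}_{t_{i+1}}(F).\tag{1}$$

Let $A=\{y\in I\setminus G\mid G\cup\{y\}\notin\mathcal U\}$, and suppose that $A$ is infinite. For $y\in A$, (G1) shows that $G\cup\{y\}$ and $G$ have the same residual at all late $t_i$. So we can choose times $s_0<s_1<\cdots$ among the $t_i$, and events $y_j\in A\cap E_{s_j,s_{j+1}}$, such that (G2) applies to $G$ and the singletons $\{y_j\}$. Then $G\cup\{y_0,y_1,\dots\}$ is a non-member. By (1), its residual differs from that of $F$ at infinitely many $t_i$, contradicting (G1).

Hence $A$ is finite. Every non-member that contains $G$ lies inside $G\cup A$, so one of them is maximal. ∎

*Example 1.* Condition (e) cannot be added to Theorem 4. Let $T$ copy its input to the output $o$, let $\varphi$ say that $o$ has density zero, and let $\pi$ be the idle trace. No event is pivotal, so (d) fails. In a proper context with an infinite set $I$ of candidates, choose an infinite $J\subseteq I$ of density zero. Then $J$ is not contrastive and $I\setminus J$ is. So no context is an obstruction.

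The bound on memory cannot be relaxed.

**Theorem 5.** *Let $g\ge1$ be nondecreasing and unbounded. For the effect $\Diamond\Box\neg o$, there are an infinite-state system and a trace such that $\mathcal C$ has at most $g(t)$ residuals at each time $t$, every proper context has an MCE, and no MSR exists.*

*Proof.* There is one input, and it is always false on $\pi$. Choose times $n_1<n_2<\cdots$ so sparse that $2^{|\{j\mid n_j<t\}|}\le g(t)$ for all $t$. Give the event at time $n_j$ weight $1/j$, and all other events weight $0$. Write $\mu(X)$ for the total weight of $X$.

The system stores the weight of the true inputs seen so far, and a counter $k$ that starts at $1$. In each step in which the weight is at least $1-1/k$, it outputs $o$ and increments $k$. Thus $\mathcal C=\{X\mid\mu(X)\ge1\}$, and the bound on residuals holds.

Let $(C,D)$ be proper. If $\mu(D)>1$, some finite set is contrastive, and it contains an MCE. If $\mu(D)=1$, the candidates of positive weight form an MCE.

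If $\mu(F)<1$, then $F$ omits events of arbitrarily small positive weight, because the harmonic series diverges. So no non-member of $\mathcal C$ is maximal, and there is no MSR. ∎

## 8 Complexity

Conditions (a) and (b) have the quantifier pattern $\forall\exists\forall$. Theorem 3 replaces them by a search for one periodic pattern.

### 8.1 Detecting Obstructions

**Theorem 6.** *Given a finite system $T$, consider deciding whether conditions (a)–(e) hold for a given lasso $\pi$, and deciding whether they hold for all traces of $T$ that satisfy the effect. Both problems are*

1. *in PSPACE for every fixed ω-regular effect, and PSPACE-complete for $\Diamond\Box\neg o$;*
2. *EXPSPACE-complete when an LTL effect is part of the input.*

For the lower bounds we use variants of standard hard problems [15, 18]. Below, $w$ ranges over $\Gamma^*\#$, and $u,\rho$ range over bit strings of the same length as $w$. Automata read their arguments in parallel.

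**Lemma 4.** *For some fixed alphabet $\Gamma$, the following hold.*

- **(H1)** *Given a DFA, it is PSPACE-hard to decide whether there is a $w$ such that $(w,\rho)$ is rejected for every $\rho$.*
- **(H2)** *With an LTL formula over finite words in place of the DFA, this is EXPSPACE-hard.*
- **(H3)** *Given a DFA, it is EXPSPACE-hard to decide whether there is a $w$ such that, for every $u$, some $(w,u,\rho)$ is accepted.*

*Proof.* Fix a deterministic Turing machine with an EXPSPACE-complete language. Write its computation on an input $x$ as a sequence of configurations of $2^n$ cells, including end markers, where $n$ is polynomial in $|x|$. Each cell consists of an $n$-bit address, least significant bit first, followed by a symbol. A word encodes an accepting computation iff it has none of the following errors.

- A *format error* is a wrong shape, a wrong first configuration, or a last configuration that does not accept. A DFA and an LTL formula of polynomial size can detect it.
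- A *counter error* is an address bit whose counterpart in the next cell is wrong for incrementing modulo $2^n$.
- A *transition error* is an inconsistent pair of cells with equal addresses. Two cells in consecutive configurations are *inconsistent* if the cell after the second does not hold the symbol determined by the first and the next two cells of its configuration.

For (H2), the formula says that there is a format or counter error, or that $\rho$ marks exactly two cells and they form a transition error. Equality of the two marked addresses is a conjunction over the $n$ bits.

For (H3), $u$ marks one address bit or two cells. The DFA rejects if there is a format error, or if the marked bit is a counter error. If $u$ marks an inconsistent pair, it accepts only when $\rho$ marks a single bit of the first address, and this bit differs in the second. In all other cases it accepts. It stores only a constant number of symbols and counters of polynomial range.

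For (H1), use a machine with a PSPACE-complete language, configurations of polynomial length, and no addresses. The DFA accepts if there is a format error, or if the first position marked by $\rho$ starts a transition error. It checks the latter by counting. ∎

*Proof (of Theorem 6).* *Membership.* Let the NBA $\mathcal A$ of Lemma 1 have $n$ states. We can take $n=O(|T|)$ for a fixed effect and $n\le|T|\cdot2^{O(|\varphi|)}$ for LTL [19]. We detect obstructions in space polynomial in $n$ and the input size.

A trace together with a set of events is a word over letters $(a,Z)$, where $a$ is the input in a step and $Z\subseteq IP$ lists the propositions that may change. Each finite nonempty word $v$ over these letters has a matrix $M(v)$, as in Lemma 1.

A *certificate* consists of words $v_0,v,v'$, where $v'$ arises from $v$ by adding or removing one proposition in one $Z$-component. With $p=M(v_0)$, $e=M(v)$ and $c=M(v')$, we require that:

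- $ee=e$ and $ec=ce=c$;
- for every $k\ge0$, exactly one of the sequences $p\,c^ke^\omega$ and $p\,c^\omega$ is accepting.

A certificate gives an obstruction. In $v_0v^\omega$, replace some copies of $v$ by $v'$. The matrix sequence can be regrouped to $pc^ke^\omega$ if $k$ copies are replaced, and to $pc^\omega$ if infinitely many are. By monotonicity, the toggled events are the candidates of a $\Diamond\Box$-context if $v'$ adds a proposition, and of a $\Box\Diamond$-context if it removes one.

Conversely, let $(C,D)$ be an obstruction on some trace. Put $X=C$ if it is a $\Diamond\Box$-context, and $X=D$ otherwise. Toggling finitely many candidates preserves the membership of $X$ in $\mathcal C$, and toggling infinitely many changes it. Take a factorization $S$ of $X$, with value $e$. Choose candidates $x_j$ and times $r_j<a_j<b_j<r_{j+1}$ in $S$ with $x_j\in E_{a_j,b_j}$. Toggling $x_j$ turns the value on $[r_j,r_{j+1})$ into one of the form $eme$, and some such value $c$ occurs infinitely often. Let $v_0$ be the word on $[0,r_0)$. Let $v$ and $v'$ be the words before and after toggling on one interval that yields $c$. This is a certificate.

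If the trace is a given lasso with inputs $\alpha\beta^\omega$, choose $S$ among the times $|\alpha|+i|\beta|$. The inputs of $v_0$ and $v$ are then in $\alpha\beta^*$ and $\beta^+$. We add this requirement to the certificate, which ensures that it describes the given lasso.

The algorithm guesses a certificate letter by letter and stores only the matrices and a position in the lasso. It suffices to test $k\le3^{n^2}$, and each test is a graph search. Savitch's theorem gives both upper bounds.

*Hardness.* Take an instance of (H1) or (H2). The inputs are $r$ and one proposition for each letter of $\Gamma\cup\{\#\}$. A step is *clean* if exactly one letter proposition holds, and *crowded* if at least two do. Cut the steps before the first non-clean step after each $\#$, and call the complete pieces *blocks*. A block spells a word $w$, and $r$ spells a string $\rho$ on it. An input sequence is to violate the effect iff one of the following holds:

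1. its first non-clean step is crowded;
2. some block spells an accepted pair $(w,\rho)$;
3. all steps are clean, $r$ is constant on each block, and $r$ is true on infinitely many blocks.

For (H1), a system of polynomial size achieves this with the effect $\Diamond\Box\neg o$. It outputs $o$ forever once it detects 1 or 2. Otherwise it outputs $o$ at the end of each block on which $r$ is true, as long as $r$ has been constant on all blocks so far.

For (H2), use a one-state system and express the three cases in LTL. Case 2 is obtained by relativizing the given formula to the segment that ends at the next $\#$.

Suppose that $(w,\rho)$ is rejected for some $w$ and all $\rho$. On the trace with inputs $\emptyset^\omega$, release the letter events that spell $w^\omega$, and the $r$-events outside the $\#$-positions. Let the $r$-events at the $\#$-positions be the candidates, and freeze all other events. Cases 1 and 2 cannot occur. Case 3 is possible iff infinitely many candidates may change. So this is a $\Diamond\Box$-context.

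Suppose instead that every $w$ has an accepted $\rho$, and that $(C,D)$ is an obstruction on some trace $\pi$. Let $Q$ be the set of input sequences that differ from $\pi$ only in $D$. No sequence in $Q$ satisfies 1 or 2, since these cases depend on a finite prefix and would give a finite contrastive set. Let $\sigma\ne\sigma'$ in $Q$ both satisfy 3.

- If their letters differ at some step, switch on both letters there in $\sigma$. The result is in $Q$ and satisfies 1.
- Otherwise they differ in $r$ throughout some block. Writing an accepted $\rho$ on this block gives a sequence in $Q$ that satisfies 2.

Both cases are impossible, so $Q$ contains exactly one violating sequence. The context therefore has an MCE, which no obstruction has.

Thus an obstruction exists on the trace with inputs $\emptyset^\omega$ in the first case, and on no trace in the second. This proves hardness for both problems. ∎

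The certificate also shows that if some trace of $T$ has an obstruction, then some lasso does.

### 8.2 The Limit Assumption in a Single Context

**Theorem 7.** *Fix the effect $\Diamond\Box\neg o$. Given a finite system $T$ and a lasso $\pi$ that satisfies the effect, deciding whether every CE lies above an MCE is EXPSPACE-complete.*

*Proof.* *Membership.* There are NBAs of polynomial size for the sets $\Delta(\pi,\tau)$ with $\tau$ a CE, and for their strict supersets. One complementation gives an NBA of exponential size for the MCEs, and hence for their supersets. It remains to test an inclusion of NBAs, which takes space polynomial in their size [18].

*Hardness.* Take an instance of (H3). Use letter propositions and blocks as above, and two further pairs of inputs, one for $u$ and one for $\rho$. On a block, a pair is *doubled* if both its inputs hold at every step. It is *single* if exactly one holds at every step, in which case it spells a bit string. A block is

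- *full* if both pairs are doubled;
- *chosen* if the $u$-pair is single and the $\rho$-pair is doubled;
- *checked* if both pairs are single and the DFA accepts $(w,u,\rho)$.

The violating inputs are those whose steps are all clean and whose blocks follow the pattern
$$\textit{checked}^{\,*}\,(\varepsilon+\textit{chosen})\,\textit{full}^{\,\omega}.$$
A system of polynomial size outputs $o$ at the end of each full block, as long as the pattern is respected. Let $\pi$ have inputs $\emptyset^\omega$, so that CEs are ordered by inclusion of their inputs. Comparable CEs have the same letters.

Call a chosen block *stuck* if no $\rho$ makes its $(w,u,\rho)$ accepted. We claim that a CE is minimal iff it has a stuck block. If a CE has no chosen block, we can shrink its first full block to a chosen one. If its chosen block is not stuck, we can shrink that block to a checked one. If it has a stuck block, then neither this block nor the checked blocks before it can shrink, and the pattern forces all later blocks to stay full.

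Suppose that some $w$ has an accepted $\rho$ for every $u$. Then no CE below the sequence of full blocks over $w$ has a stuck block, so this CE lies above no MCE.

Otherwise, every full block can shrink to a stuck one. Given a CE with no stuck block, shrink its chosen block, if any, to a checked one. Then shrink its first full block to a stuck one. The result is an MCE.

So every CE lies above an MCE iff the instance of (H3) is negative. ∎

## 9 Related Work

*Sufficient reasons and contrastive explanations.* Hitting-set duality goes back to Reiter [17] and was established for explanations by Ignatiev et al. [13]. It has recently been applied to finite automata [6] and to LTL over finite traces [10], where there are finitely many events. Temporal implicants on infinite traces appear in [7]. Our definitions of SRs and CEs, and the $\Box\Diamond$ example, are from [11]. That work proves that MSRs and MCEs intersect, and gives algorithms for verifying and finding them on lassos. It does not characterize the failure of existence or duality.

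*Temporal causality.* The definition of Coenen et al. [5] relies on closest counterfactuals. Later work gives examples in which they do not exist, and adapts the semantics to do without them [8, 9]. For the subset similarity relation, the cause of [8] consists of the input sequences whose difference from $\pi$ is outside $\mathcal C$, so our theorems also describe the structure of these causes. Carelli, Finkbeiner and Siber [4] study their topological class and their size.

*Infinite combinatorics.* Our minors are the usual deletion and contraction of hypergraphs. Condition (a) is the analogue of the maximality axiom for infinite matroids [2], whose duality theory also uses an augmentation axiom. Here bounded memory suffices, with no such axiom. Banakh and van der Zypen [1] characterize, by one excluded hypergraph, when all countable subhypergraphs have minimal covers. Holzman [12] proves an excluded-subgame theorem for the minimax property. These results are close to ours in spirit, but they use different substructures and hold without any finiteness of memory. By Theorem 5, our equivalence does not.

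## 10 Conclusions

For ω-regular effects in finite-state systems, every failure of minimality or duality can be traced to an "infinitely often" or an "eventually always" pattern. When neither occurs, minimal reasons and minimal explanations exist in every proper context and determine each other as in the finite case. For a fixed effect, both patterns can be detected in polynomial space, on all traces of a system at once.

Our counterexample with growing memory uses unbounded arithmetic. We leave open whether conditions (a) and (b) are equivalent for pushdown systems.
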